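\documentclass[11pt,twoside]{article}
\usepackage[a4paper,hmargin=1.2in,vmargin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}

\title{Mirror Descent for Risk Budgeting Portfolios:\\ a Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short and elementary proof of the theorem of Arnaiz Iglesias, Cetingoz and Frikha on tamed stochastic Mirror Descent for risk budgeting portfolios: the iterates converge almost surely, and their weighted averages obey a non-asymptotic bound. The original argument rests on a mean-reversion inequality which we show to be false. We leave the algorithm unchanged, add no assumption, and derive the theorem from two pointwise inequalities and the convergence of $L^2$-bounded martingales. A few more lines give the rate in expectation, which had been left open.

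\paragraph{Keywords:} Risk Budgeting, Mirror Descent, stochastic approximation, Moreau envelope.

\paragraph{MSC:} 62L20, 65C05, 90C15, 91G60.
\end{abstract}

\section{Introduction}

Since Markowitz \cite{Mar}, choosing a portfolio has usually meant solving an optimisation problem. In risk budgeting, the investor prescribes the share of the total risk that each asset should carry; see \cite{Ron}. For a positive homogeneous and sub-additive risk measure, the portfolio is found by minimising a convex function with a logarithmic barrier and normalising the minimiser \cite{CFG}. Many risk measures, among them Expected Shortfall (ES) \cite{RU}, are minima of an expected loss over an auxiliary variable $\xi$. One can then run a stochastic gradient method jointly in $\xi$ and in the unnormalised weights $y$, as proposed in \cite{CFG,CPT}.

Arnaiz Iglesias, Cetingoz and Frikha \cite{ACF} introduced a stochastic Mirror Descent (SMD) algorithm for this problem. To tame the barrier, they multiply the gradient in $y$ by $\kappa(y)=1\wedge\min_i y_i$. Their main result \cite[Theorem~3.2]{ACF} asserts $a.s.$ convergence, together with a non-asymptotic bound for the weighted averages.\footnote{All our references to \cite{ACF} are to the arXiv version of November 2024. We have not seen the text of the journal version.} Following the classical analysis of \cite{NJLS}, they use the Bregman divergence to the minimiser as a Lyapunov function. This requires the mean update to point towards the minimiser, which is stated without proof in \cite[Lemma~3.2]{ACF}. However, the gradient in $\xi$ is not tamed, so convexity does not give this property, and it already fails for the ES of one Gaussian asset.

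Our objective is to prove the theorem, for the same algorithm, by elementary means. We divide the entropic part of the divergence by the value of $\kappa$ \emph{at the comparison point}. For a comparison point close to the iterate, the mismatch between the two step sizes then becomes a second-order error. Two comparison points suffice: the minimiser, near which the curvature of the barrier absorbs the error, and a proximal point of the iterate, which supplies a uniform drift elsewhere.

This construction replaces the false lemma, and it also removes the other auxiliary results used in \cite{ACF}. We need neither the extension of the tamed gradient to the boundary, nor the differentiation of the minimum over $\xi$, nor the Robbins--Siegmund theorem. No limiting differential equation or stopping time is involved. We know of no other complete proof of the theorem.

Using a proximal point as a comparison point in a stochastic method is an idea of Davis and Drusvyatskiy \cite{DD}. It was extended to Bregman divergences in \cite{DDM,ZH}, and to metrics that increase with time in \cite{AMC}. Our one-step estimate refines \cite[Lemma~2.1]{NJLS} through the three-point identity of \cite{CT}. The final martingale argument is the classical one behind \cite{RS}, and the subsequence and averaging arguments are as in \cite{ACF}. For other routes to $a.s.$ convergence, we refer to \cite{LP} for preconditioned schemes with smooth objectives, and to \cite{PB} for a dynamical-systems treatment of SMD with Lipschitz objectives. Our contribution is the choice of the weight, the estimates that hold uniformly up to the boundary, and the combination of the two comparison points.

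Section~\ref{sec:rb} recalls the risk budgeting problem. Section~\ref{sec:md} presents the algorithm, the two pointwise inequalities and the main result. Section~\ref{sec:ex} gives counterexamples to the mean-reversion inequality. The remaining proofs are in Appendix~\ref{sec:app}.

\medskip
\noindent\textbf{Notations:} We write $\R^0_+=(0,\infty)$, $\Delta_d^{>0}=\{u\in(\R^0_+)^d:\|u\|_1=1\}$ and $\underline y=\min_i y_i$. Products, quotients, exponentials and logarithms of vectors are taken componentwise. The Kullback--Leibler divergence on $(\R^0_+)^d$, which is the Bregman divergence of $F(y)=\sum_i y_i\log y_i$, is
$$
D_F(v,y)=\sum_{i=1}^d\big(v_i\log(v_i/y_i)-v_i+y_i\big).
$$

\section{The Risk Budgeting Problem}\label{sec:rb}

Let $X$ be the random vector of returns of $d$ assets, let $\rho$ be a positive homogeneous and sub-additive risk measure, and put $r_\rho(y)=\rho(-\langle y,X\rangle)$. As in \cite{ACF}, the map $r_\rho$ is taken to be continuous on $\R_+^d$, positive away from the origin, and $C^1$ on $(\R^0_+)^d$. Given budgets $b\in\Delta_d^{>0}$, one looks for $u\in\Delta_d^{>0}$ such that
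\begin{equation}\label{eq:rb}
u_i\,\partial_{u_i}r_\rho(u)=b_i\,r_\rho(u),\qquad i=1,\dots,d.
\end{equation}
The following result identifies the target of the algorithm, which is our only use of it.

\begin{theorem}[{\cite[Theorems 1 and 2]{CFG}}]\label{thm:cfg}
For any increasing convex $C^1$ function $g:\R_+\to\R$, the map
$$
\Gamma_g(y)=g(r_\rho(y))-\sum_{i=1}^d b_i\log y_i
$$
has exactly one minimiser $y^\star$ on $(\R^0_+)^d$, and $y^\star/\|y^\star\|_1$ is the only solution of \eqref{eq:rb}.
\end{theorem}

\section{Mirror Descent Algorithm}\label{sec:md}

\subsection{Stochastic framework}

Let $L:\R^2\to\R$ be convex. For $z=(\xi,y)\in\R\times(\R^0_+)^d$, suppose that $\ell(z,X):=L(\xi,-\langle y,X\rangle)$ is integrable, and set
$$
f(z)=\E[\ell(z,X)],\qquad H(z,X)=\ell(z,X)-\sum_{i=1}^d b_i\log y_i,\qquad h(z)=\E[H(z,X)].
$$
The framework of \cite{ACF} requires that $g(r_\rho(y))=\min_\xi f(\xi,y)$ for every $y$, with a unique minimising $\xi$. Thus $f\ge g(0)$ and, by Theorem~\ref{thm:cfg}, the convex function $h$ has a unique minimiser $z^\star=(\xi^\star,y^\star)$.

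Fix $m\ge\|y^\star\|_1$ and let $\cZ=\R\times\{y\in(\R^0_+)^d:\|y\|_1\le m\}$. With $\nabla$ denoting the gradient in $z$, we assume:
\begin{itemize}
\item[(A1)] for each $z\in\R\times(\R^0_+)^d$, the map $\ell(\cdot,X)$ is $a.s.$ differentiable at $z$;
\item[(A2)] $\sup_{z\in\cZ}\E\big[\|\nabla\ell(z,X)\|_\infty^2\big]<\infty$.
\end{itemize}
Both follow from the hypotheses of \cite[Theorem~3.2]{ACF}, where $\ell(\cdot,X)$ is $a.s.$ of class $C^1$ and the moment condition (3.11) gives (A2).

Difference quotients of a convex function are monotone. By (A1) and dominated convergence, $f$ therefore has partial derivatives, given by $\nabla f=\E[\nabla\ell(\cdot,X)]$. A convex function with partial derivatives throughout an open convex set is $C^1$ \cite[Section~25]{Roc}, so $f$ and $h$ are $C^1$. By (A2), $\nabla f$ is bounded on $\cZ$.

\subsection{A divergence adapted to the taming factor}

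Recall that $\kappa(y)=\underline y\wedge1$. For $w=(\eta,v)$ and $z=(\xi,y)$ in $\cZ$, define
$$
\Phi(w,z)=\frac12(\xi-\eta)^2+\frac{D_F(v,y)}{\kappa(v)},\qquad
p(w,z)=\Big(\xi-\eta,\ \frac{\kappa(y)}{\kappa(v)}\,(y-v)\Big).
$$
We measure distances and gradients in the coordinates $(\xi,\log y)$, in which $\cZ$ is closed and convex:
\begin{gather*}
\delta(w,z)=\|\log(y/v)\|_\infty,\qquad \tau(w,z)=|\xi-\eta|\vee\delta(w,z),\\
\sigma(z)=|\partial_\xi h(z)|+\sum_{i=1}^d y_i|\partial_{y_i}h(z)|.
\end{gather*}
The function $\sigma$ is continuous and vanishes at $z^\star$. Since $y_i\partial_{y_i}h=y_i\partial_{y_i}f-b_i$, it is bounded on $\cZ$ by some $K>0$.

Next, $\varphi(s):=e^s-1-s$ satisfies $\varphi(s)\ge\frac13(|s|\wedge s^2)$: use $\varphi(s)\ge s^2/2+s^3/6$ for $|s|\le1$, and convexity beyond. Moreover, $D_F(v,y)=\sum_i v_i\varphi(\log(y_i/v_i))$ and $v_i\ge\kappa(v)$. Writing $\tau=\tau(w,z)$, we thus have
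\begin{equation}\label{eq:basic}
|h(z)-h(w)|\le K\tau,\qquad \Phi(w,z)\ge\tfrac13(\tau\wedge\tau^2).
\end{equation}

The first inequality says that $p(w,z)$ can replace $z-w$ in the convexity inequality, up to a second-order term.

\begin{lemma}\label{lem:drift}
If $w,z\in\cZ$ and $\delta=\delta(w,z)\le1$, then
$$
\langle\nabla h(z),p(w,z)\rangle\ge h(z)-h(w)+\big(\underline b/3-4\sigma(z)\big)\delta^2 .
$$
\end{lemma}

\begin{proof}
By convexity of $f$,
$$
\langle\nabla h(z),z-w\rangle\ge f(z)-f(w)+\sum_i b_i\Big(\frac{v_i}{y_i}-1\Big)
=h(z)-h(w)+\sum_i b_i\,\varphi\Big(\log\frac{v_i}{y_i}\Big),
$$
and the last sum is at least $\underline b\,\delta^2/3$. Replacing $z-w$ by $p(w,z)$ adds
$$
\Big(\frac{\kappa(y)}{\kappa(v)}-1\Big)\sum_i\Big(1-\frac{v_i}{y_i}\Big)\,y_i\,\partial_{y_i}h(z)
$$
to the left-hand side. Each of the two brackets has modulus at most $e^\delta-1\le2\delta$.
\end{proof}

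\subsection{Stochastic Mirror Descent algorithm}

Let $(X^k)_{k\ge1}$ be independent copies of $X$, with natural filtration $\cF$. Let $(\gamma_k)_{k\ge1}$ be a bounded deterministic sequence of positive steps. From a point $z^0\in\cZ$, the algorithm of \cite{ACF} computes
\begin{equation}\label{eq:smd}
\left\{\begin{aligned}
\xi^{k+1}&=\xi^k-\gamma_{k+1}\,\partial_\xi H(z^k,X^{k+1}),\\
y^{k+1}&=\theta_{k+1}\,y^k\exp\big(-\gamma_{k+1}\,\kappa(y^k)\,\nabla_yH(z^k,X^{k+1})\big),
\end{aligned}\right.
\end{equation}
where $\theta_{k+1}$ is the largest number in $(0,1]$ for which $\|y^{k+1}\|_1\le m$.

From now on, $C$ denotes a finite constant that may change from line to line. It depends only on the model, on $m$ and on $\sup_k\gamma_k$. We put $S_{k+1}=1+\|\nabla\ell(z^k,X^{k+1})\|_\infty$, so that $\E[S_{k+1}^2\,|\,\cF_k]\le C$. The second inequality describes one step of the algorithm.

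\begin{lemma}\label{lem:step}
Almost surely, for all $k\ge0$ and all $w=(\eta,v)\in\cZ$,
$$
\Phi(w,z^{k+1})\le\Phi(w,z^k)-\gamma_{k+1}\langle\nabla H(z^k,X^{k+1}),p(w,z^k)\rangle
+C\Big(1+\frac{\kappa(y^k)}{\kappa(v)}\Big)\gamma_{k+1}^2S_{k+1}^2 .
$$
\end{lemma}

\begin{proof}
Drop the time indices, and write $\kappa=\kappa(y)$, $a=\gamma\kappa\nabla_yH$ and $y'=\theta ye^{-a}$. Either $\theta=1$ or $\|y'\|_1=m\ge\|v\|_1$, so
$$
D_F(v,y')-D_F(v,y)=\langle\log(y/y'),v-y'\rangle-D_F(y',y)\le\langle a,v-y'\rangle-D_F(y',y).
$$
By Taylor's formula, $D_F(y',y)=\frac12\sum_i(y_i'-y_i)^2/\tilde y_i$ for some $\tilde y$ on the segment $[y,y']$. Completing the square gives
\begin{equation}\label{eq:kl}
D_F(v,y')\le D_F(v,y)-\langle a,y-v\rangle+\frac12\sum_i\tilde y_ia_i^2 .
\end{equation}
Now $|a_i|\le\gamma\kappa(S+b_i/y_i)\le\gamma(\kappa S+1)$. If $\kappa S\ge1$, the last sum is at most $4m\gamma^2\kappa^2S^2$. Otherwise $|a_i|\le2\gamma$ and $\tilde y_i\le e^{2\gamma}y_i$, so it is at most
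$$
2\gamma e^{2\gamma}\sum_iy_i|a_i|\le2e^{2\gamma}\gamma^2\kappa\,(mS+1).
$$
In both cases it is at most $C\kappa\gamma^2S^2$. Divide \eqref{eq:kl} by $\kappa(v)$ and add the expansion of $\frac12(\xi-\eta-\gamma\partial_\xi H)^2$.
\end{proof}

Applying the two lemmas at $z^\star$ and at a proximal point of $z$ produces a Lyapunov function. It is constructed in Appendix~\ref{app:lyap}.

\begin{proposition}\label{prop:lyap}
There are Borel maps $V:\cZ\to\R_+$ and $q:\cZ\to\R^{d+1}$ such that, for all $z\in\cZ$ and $k\ge0$,
\begin{enumerate}[(i)]
\item $\Phi(z^\star,z)\le V(z)\le C\,\Phi(z^\star,z)$ and $\|q(z)\|_1\le|\xi-\xi^\star|+C$;
\item $\langle\nabla h(z),q(z)\rangle\ge\kappa(y)\,(h(z)-h(z^\star))$;
\item $V(z^{k+1})\le V(z^k)-\gamma_{k+1}\langle\nabla H(z^k,X^{k+1}),q(z^k)\rangle+C\gamma_{k+1}^2S_{k+1}^2$ \ $a.s.$
\end{enumerate}
\end{proposition}

The main result, which is the assertion of \cite[Theorem~3.2]{ACF}, follows by summation; see Appendix~\ref{app:main}.

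\begin{theorem}\label{thm:main}
Let $m\ge\|y^\star\|_1$, let {\rm(A1)} and {\rm(A2)} hold, and let $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$. Then the iterates \eqref{eq:smd} satisfy $z^n\to z^\star$ $a.s.$

Furthermore, there are an $\cF$-martingale $(M_n)$ bounded in $L^2(\mathbb P)$, a constant $N_\star<\infty$, and non-negative random variables $Y_n$ with $\E[Y_{n+1}|\cF_n]\le N_\star^2$ for all $n\ge0$, such that the averages $\bar z^n=\sum_{k=1}^n\gamma_kz^{k-1}/\sum_{k=1}^n\gamma_k$ satisfy, $a.s.$ for all $n\ge1$,
\begin{equation}\label{eq:rate}
h(\bar z^n)-h(z^\star)\le
\frac{\frac12(\xi^0-\xi^\star)^2+D_F(y^\star,y^0)-M_n+\frac12(m\vee1)\sum_{k=0}^n\gamma_{k+1}^2Y_{k+1}}
{\big(\min_{0\le k\le n-1}\underline y^k\wedge1\big)\sum_{k=0}^n\gamma_{k+1}} .
\end{equation}
\end{theorem}

\begin{remark}
As in \cite{ACF}, the statement leaves $M$, $Y$ and $N_\star$ unspecified. Ours differ from those in the argument of \cite{ACF}, about which we claim nothing. Our $M$ is centred, and $Y_n$ is $S_n^2$ times a constant that depends on $z^0$ and on the steps. The proof passes through the bound \eqref{eq:clean}, whose constants do not depend on $z^0$.

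A random starting point independent of the sample is covered by conditioning. If $\E[\Phi(z^\star,z^0)]<\infty$, the same proof shows that the martingale in \eqref{eq:clean} is bounded in $L^2(\mathbb P)$ unconditionally.
\end{remark}

The random factor in the denominator of \eqref{eq:rate} is the reason why a rate in expectation is left open in \cite[Remark~5]{ACF}. The following complement removes it. It is proved in Appendix~\ref{app:cor} and plays no part in the proof of the theorem.

\begin{corollary}\label{cor:mean}
Under the assumptions of Theorem~\ref{thm:main},
$$
\E\Big[\sup_{n\ge1}\Big(\sum_{k=1}^n\gamma_k\Big)\big(h(\bar z^n)-h(z^\star)\big)\Big]
\le\E\Big[\sum_{k\ge0}\gamma_{k+1}\big(h(z^k)-h(z^\star)\big)\Big]<\infty .
$$
\end{corollary}

\section{Examples}\label{sec:ex}

This section shows why the usual Lyapunov function has to be replaced. According to \cite[Lemma~3.2]{ACF}, the quantity
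$$
I(z)=(\xi-\xi^\star)\,\partial_\xi h(z)+\kappa(y)\,\langle y-y^\star,\nabla_yh(z)\rangle
$$
is positive for $z\ne z^\star$. The convergence proof in \cite[Appendix~A.3]{ACF} uses this, and the proof of the rate uses the stronger inequality $I(z)\ge\kappa(y)\langle\nabla h(z),z-z^\star\rangle$. But $\nabla f$ is bounded, so at $z_t=(\xi,t,\dots,t)$ we have
$$
I(z_t)=(\xi-\xi^\star)\,\partial_\xi f(z_t)+\langle b,y^\star\rangle+O(t),\qquad t\downarrow0 .
$$
In the two examples below, $g=\mathrm{Id}$ and the limit is negative.

\paragraph{A smooth loss.} Take $\rho=\E$, $X=-(10,\dots,10)$ and $L(\xi,x)=x+\sqrt{1+(x-\xi)^2}-1$. This loss is smooth and convex with bounded derivatives, and every hypothesis of \cite{ACF} holds. Here $y^\star=b/10$ and $\xi^\star=1$. For $\xi=1/2$,
$$
I(z_t)\longrightarrow-\frac1{2\sqrt5}+\frac1{10}\sum_ib_i^2<0 .
$$

\paragraph{Expected Shortfall.} Take $d=1$, $X$ standard normal and $L(\xi,x)=\xi+20(x-\xi)_+$, which gives the ES at level $95\%$. Conditions (A1) and (A2) hold, and $\xi^\star=\zeta y^\star$, where $\zeta>1.64$ is the $95\%$ normal quantile. For $\xi=y^\star/2$, we have $\partial_\xi f(z_t)=1-20\,\mathbb P(-tX>\xi)\to1$. Hence $I(z_t)\to(\frac32-\zeta)\,y^\star<0$.

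\section*{Conclusion}

Taming only the weights can destroy the mean-reversion property behind the classical analysis of Mirror Descent. Weighting the divergence at the comparison point restores the convexity inequality up to second order, and this is enough to obtain $a.s.$ convergence, the pathwise bound and the rate in expectation.

Our constants depend on the behaviour of $h$ near its minimiser, and it would be useful to estimate them in terms of $d$ for concrete models. Losses that violate (A2), such as the quadratic loss, are not treated here.

\begin{thebibliography}{99}

\bibitem{AMC} A.~Alacaoglu, Y.~Malitsky, and V.~Cevher.
Convergence of adaptive algorithms for weakly convex constrained optimization.
{\em arXiv:2006.06650}, 2020.

\bibitem{ACF} M.~Arnaiz~Iglesias, A.~R. Cetingoz, and N.~Frikha.
Mirror descent algorithms for risk budgeting portfolios.
{\em arXiv:2411.12323}, 2024. Journal version: {\em Mathematics of Operations Research}, doi:10.1287/moor.2024.0847.

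\bibitem{CFG} A.~R. Cetingoz, J.-D. Fermanian, and O.~Gu\'eant.
Risk budgeting portfolios: Existence and computation.
{\em Mathematical Finance}, 34(3):896--924, 2024.

\bibitem{CT} G.~Chen and M.~Teboulle.
Convergence analysis of a proximal-like minimization algorithm using Bregman functions.
{\em SIAM Journal on Optimization}, 3(3):538--543, 1993.

\bibitem{CPT} B.~F.~P. da~Costa, S.~M. Pesenti, and R.~S. Targino.
Risk budgeting portfolios from simulations.
{\em European Journal of Operational Research}, 311(3):1040--1056, 2023.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy.
Stochastic model-based minimization of weakly convex functions.
{\em SIAM Journal on Optimization}, 29(1):207--239, 2019.

\bibitem{DDM} D.~Davis, D.~Drusvyatskiy, and K.~J. MacPhee.
Stochastic model-based minimization under high-order growth.
{\em arXiv:1807.00255}, 2018.

\bibitem{LP} R.~Leluc and F.~Portier.
Asymptotic analysis of conditioned stochastic gradient descent.
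{\em arXiv:2006.02745}, 2020.

\bibitem{Mar} H.~Markowitz.
Portfolio selection.
{\em The Journal of Finance}, 7(1):77--91, 1952.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
{\em SIAM Journal on Optimization}, 19(4):1574--1609, 2009.

\bibitem{PB} A.~K. Paul and S.~Bhatnagar.
Stochastic mirror descent under iterate-dependent Markov noise: Analysis in the asymptotic and finite time regimes.
{\em arXiv:2605.15538}, 2026.

\bibitem{RS} H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some applications.
In {\em Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem{Roc} R.~T. Rockafellar.
{\em Convex Analysis}. Princeton University Press, 1970.

\bibitem{RU} R.~T. Rockafellar and S.~Uryasev.
Optimization of Conditional Value-at-Risk.
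{\em Journal of Risk}, 2(3):21--41, 2000.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets.
{\em Variational Analysis}. Springer, 1998.

\bibitem{Ron} T.~Roncalli.
{\em Introduction to Risk Parity and Budgeting}. CRC Press, 2013.

\bibitem{ZH} S.~Zhang and N.~He.
On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization.
{\em arXiv:1806.04781}, 2018.

\end{thebibliography}

\appendix
\section{Appendix}\label{sec:app}

Subtracting a constant from $L$ and $g$, we assume throughout that $h(z^\star)=0$.

\subsection{The Lyapunov function: proof of Proposition \ref{prop:lyap}}\label{app:lyap}

Fix a closed ball $O\subset\R\times(\R^0_+)^d$ centred at $z^\star$, of positive radius, on which $\delta(z^\star,\cdot)\le1$ and $12\sigma\le\underline b$.

\medskip
\noindent\emph{Step 1: Comparison with the minimiser.} We claim that, for some constant $C_1\ge0$,
\begin{equation}\label{eq:star}
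\langle\nabla h(z),p(z^\star,z)\rangle\ge\kappa(y)h(z)-C_1\mathbf 1_{z\notin O},\qquad z\in\cZ .
\end{equation}
On $O$, this follows from Lemma~\ref{lem:drift}. Off $O$, put $r=\kappa(y)/\kappa(y^\star)\le C$. The left-hand side equals
$$
\langle\nabla f(z),z-z^\star\rangle+(r-1)\langle\nabla_yf(z),y-y^\star\rangle+r\sum_ib_i\Big(\frac{y_i^\star}{y_i}-1\Big)\ \ge\ f(z)-C .
$$
Since $f$ is bounded below and $\kappa\log(1/\kappa)\le1$, we also have $\kappa(y)h(z)\le f(z)+C$. This proves \eqref{eq:star}.

\medskip
\noindent\emph{Step 2: Comparison with a proximal point.} Put $\Lambda=12K$ and
$$
W(z)=\min_{w\in\cZ}\big\{h(w)+\Lambda\Phi(w,z)\big\},\qquad\text{so that}\qquad 0\le W(z)\le\Lambda\Phi(z^\star,z).
$$
By \eqref{eq:basic}, every $w$ with $\tau(w,z)\ge1$ gives a larger value than $w=z$. The minimum is therefore attained, at a point $\hat z$ with $\tau(\hat z,z)\le1$. As the function minimised is jointly continuous, $\hat z$ can be chosen as a Borel function of $z$ \cite[Theorem~14.37]{RW}.

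By \eqref{eq:basic} again, $4\sigma(z)\delta(\hat z,z)^2\le\Lambda\Phi(\hat z,z)$. Hence Lemma~\ref{lem:drift} gives
\begin{equation}\label{eq:prox}
\langle\nabla h(z),p(\hat z,z)\rangle\ge h(z)-W(z)\ge0 .
\end{equation}

\medskip
\noindent\emph{Step 3: A uniform gap outside $O$.} We show that, for some $c>0$,
\begin{equation}\label{eq:gap}
h(z)-W(z)\ge c,\qquad z\in\cZ\setminus O .
\end{equation}
For such $z$, let
$$
J=f(z)-f(z^\star)+\sum_ib_i\Big(\frac{y^\star_i}{y_i}-1\Big)\ge h(z),\qquad R=|\xi-\xi^\star|+\frac m{\kappa(y)}\ge1 .
$$
The convex function $h$ has a positive minimum on $\partial O$, so $1+|\xi-\xi^\star|\le Ch(z)\le CJ$. Since $f$ is bounded below, $1/\kappa(y)\le C(1+J)$. Thus $R\le C_2J$ for a constant $C_2$.

We test the minimum at $w=(\eta,v)=z+t(z^\star-z)\in\cZ$, where $t=s/R$ and $0<s\le\frac12$. Then $|v_i/y_i-1|\le s$. Convexity of $f$ and the bound $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ give
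$$
h(z)-h(w)\ge tJ-s^2\ge s/C_2-s^2 .
$$
Also, $\kappa(v)\ge\kappa(y)/2$ and $D_F(v,y)\le\sum_i(v_i-y_i)^2/y_i\le2m^2t^2/\kappa(y)$, so $\Phi(w,z)\le4t^2R^2=4s^2$. Therefore $h(z)-W(z)\ge s/C_2-(1+4\Lambda)s^2$, and a small fixed $s$ yields \eqref{eq:gap}.

\medskip
\noindent\emph{Step 4: Adding the two comparisons.} With $\beta=C_1/c$, set
$$
V(z)=\Phi(z^\star,z)+\frac\beta\Lambda\,W(z),\qquad q(z)=p(z^\star,z)+\beta\,p(\hat z,z).
$$
The ratio $\kappa(y)/\kappa(v)$ is at most $1/\kappa(y^\star)$ for $w=z^\star$, and at most $e$ for $w=\hat z$. Together with Step~2, this gives (i). Property (ii) follows from \eqref{eq:star}, \eqref{eq:prox} and \eqref{eq:gap}. For (iii), apply Lemma~\ref{lem:step} at $w=z^\star$ and at the proximal point $w=\hat z^k$ of $z^k$, noting that, by definition of $W$,
\begin{equation}\label{eq:env}
W(z^{k+1})-W(z^k)\le\Lambda\big(\Phi(\hat z^k,z^{k+1})-\Phi(\hat z^k,z^k)\big).
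\end{equation}
This proves the proposition. \qed

\subsection{Convergence of the SMD algorithm: proof of Theorem \ref{thm:main}}\label{app:main}

\noindent\emph{Step 1: Convergence of the iterates.} With the constant $C$ of Proposition~\ref{prop:lyap}(iii), set
\begin{gather*}
A_n=\sum_{k=0}^{n-1}\gamma_{k+1}\kappa(y^k)h(z^k),\qquad Q_n=C\sum_{k=1}^n\gamma_k^2S_k^2,\\
\widetilde M_n=\sum_{k=0}^{n-1}\gamma_{k+1}\big\langle\nabla\ell(z^k,X^{k+1})-\nabla f(z^k),\,q(z^k)\big\rangle .
\end{gather*}
By (ii) and (iii), the sequence $V(z^n)+A_n+\widetilde M_n-Q_n$ is non-increasing. In particular,
\begin{equation}\label{eq:sum}
V(z^n)+A_n\le V(z^0)-\widetilde M_n+Q_n .
\end{equation}
Each $\xi^k$ is square integrable by (A2), so $\widetilde M$ is a centred square-integrable martingale by (i). Since $\E[Q_\infty]<\infty$, taking expectations in \eqref{eq:sum} gives
\begin{equation}\label{eq:L1}
\sup_n\E[V(z^n)]<\infty,\qquad\E[A_\infty]<\infty .
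\end{equation}
Using (i) once more, $\sup_n\E[\widetilde M_n^2]\le C\sum_k\gamma_{k+1}^2\big(1+\E[V(z^k)]\big)<\infty$.

Thus $A_n$, $Q_n$ and $\widetilde M_n$ converge $a.s.$; fix such a path. The non-increasing sequence above is bounded below, so $V(z^n)$ converges. By (i) and \eqref{eq:basic}, the iterates stay in a compact subset of $\cZ$, and so $\inf_n\kappa(y^n)>0$. As $A_\infty<\infty$ and $\sum_n\gamma_n=\infty$, we get $\liminf_nh(z^n)=0$, so a subsequence converges to $z^\star$. By (i), $V(z^n)\to0$ along this subsequence, hence along the whole sequence. Therefore $\Phi(z^\star,z^n)\to0$, and $z^n\to z^\star$ by \eqref{eq:basic}.

\medskip
\noindent\emph{Step 2: Rate for the averages.} Jensen's inequality and \eqref{eq:sum} give
\begin{equation}\label{eq:clean}
\Big(\min_{0\le k\le n-1}\kappa(y^k)\Big)\Big(\sum_{k=1}^n\gamma_k\Big)\,h(\bar z^n)\le V(z^0)-\widetilde M_n+C\sum_{k=1}^n\gamma_k^2S_k^2 ,
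\end{equation}
where $V(z^0)\le C\big(\frac12(\xi^0-\xi^\star)^2+D_F(y^\star,y^0)\big)$ by (i). Let $\lambda=1+\sup_k\gamma_k/\gamma_1$, so that $\sum_{k=1}^{n+1}\gamma_k\le\lambda\sum_{k=1}^n\gamma_k$. Since $S_1\ge1$, multiplying \eqref{eq:clean} by $\lambda$ yields \eqref{eq:rate} with
$$
M_n=\lambda\widetilde M_n,\qquad Y_n=2\lambda\big(C+V(z^0)/\gamma_1^2\big)S_n^2 .
$$
These have the required properties, by Step~1 and because $\E[S_{n+1}^2|\cF_n]\le C$. \qed

\subsection{The rate in expectation: proof of Corollary \ref{cor:mean}}\label{app:cor}

The first inequality is Jensen's. Since $\kappa$ is bounded away from zero on $O$, the terms with $z^k\in O$ have a finite expected sum by \eqref{eq:L1}. For the others, write $\gamma=\gamma_{k+1}$, $S=S_{k+1}$ and
$$
B_k=K+W(z^k),\qquad U_k=\Lambda\gamma\,\langle\nabla H(z^k,X^{k+1}),p(\hat z^k,z^k)\rangle .
$$
As $\tau(\hat z^k,z^k)\le1$, we have $|U_k|\le C\gamma S$ and, by \eqref{eq:basic}, $h(z^k)\le B_k\le K+h(z^k)$. The update \eqref{eq:smd} satisfies $\tau(z^k,z^{k+1})\le2\gamma S$, so $B_{k+1}\le B_k+K+2K\gamma S$. In particular, each $B_k$ is square integrable. Using this bound when $\gamma S\ge1$, and \eqref{eq:env} with Lemma~\ref{lem:step} otherwise, we find
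$$
0\le B_{k+1}\le B_k-U_k+C\,(\gamma S\wedge\gamma^2S^2).
$$
Squaring gives $B_{k+1}^2\le B_k^2-2B_kU_k+C(1+B_k)\gamma^2S^2$. Now $\E[U_k|\cF_k]\ge\Lambda c\,\gamma\mathbf 1_{z^k\notin O}$ by \eqref{eq:prox} and \eqref{eq:gap}. Moreover, $\sup_k\E[B_k]<\infty$ by \eqref{eq:L1}, because $W\le\Lambda V$. Taking expectations and summing,
$$
2\Lambda c\ \E\Big[\sum_{k\ge0}\gamma_{k+1}h(z^k)\mathbf 1_{z^k\notin O}\Big]\le B_0^2+C\sum_{k\ge0}\gamma_{k+1}^2\big(1+\E[B_k]\big)<\infty ,
$$
which proves the corollary. \qed

\end{document}
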